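\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathbb I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Minimax Regret Bounds for Reinforcement Learning\\ with Arbitrary Trajectory Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exploration when the payoff of an episode is an arbitrary known function of its whole trajectory, with values in $[0,1]$. We show that every problem with horizon $H$, $A$ actions and dynamics driven by $N$ unknown distributions can be learned with regret $\wt O(\sqrt{NHK})$, for every number of episodes $K$. The bound does not depend on the number of outcomes of these distributions, which may be infinite. For tabular MDPs with $S$ states and $H\gtrsim\log(SA)$ we deduce that the minimax regret is $\wt\Theta(\min\{K,\sqrt{SA\min\{S,H\}K}\})$ at every sample size. For time-dependent transitions and $H\ln A\le S$ we determine it up to a universal constant. The analysis rests on two ideas. We index samples by how often a distribution has already been used in the episode, so that the planning errors along any trajectory form a martingale in reverse time. We then pay for the dependence between policy and data once per trajectory, with the entropy penalty of a soft Bellman update.
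\end{abstract}

\section{Introduction}

A basic question in reinforcement learning (RL) is whether an agent must learn its environment in order to act well in it. A Markov decision process (MDP) with $S$ states and $A$ actions has about $S^2A$ transition parameters. Algorithms that build confidence sets for all of them have regret growing as $S\sqrt{AK}$ over $K$ episodes \citep{jaksch}. \citet{azar17} showed that this is wasteful. Their algorithm UCBVI needs only the mean of the optimal value function under each transition distribution. With returns scaled to $[0,1]$, its regret is $\wt O(\sqrt{SAK})$ for large $K$, which is optimal. A simpler variant has leading term $\sqrt{SAHK}$, where $H$ is the horizon. Both bounds have an additive term proportional to $S^2A$. Later work reduced the dependence on $H$ \citep{mvp} and, for time-dependent transitions, removed the additive term \citep{settling} and the logarithmic factors \citep{zamir}.

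All of this uses Markov rewards as well as Markov dynamics. Many objectives are not sums of per-step rewards. Examples are satisfying a temporal specification, covering a set of states, or passing a test that reads the entire episode. The value function then depends on the history, and one transition distribution is integrated against exponentially many value functions. It is no longer clear that anything less than the full model will do.

To our knowledge, all earlier regret bounds that allow arbitrary payoffs pay for the full model somewhere. The bounds for trajectory-level labels and preferences have extra polynomial factors in $S$ and $H$ \citep{chatterji,chen}. For reward machines \citep{bourel}, \citet{lin} recover the leading term of UCBVI when the logarithm of the size of the machine is neglected, and keep an additive term quadratic in $S$. The same difficulty appears in stochastic optimization with unknown distributions, where general guarantees assume either small supports or a monotone objective \citep{guo,agarwal}. Sparse sampling \citep{kearns} is free of the number of states, but it needs a simulator and does not explore.

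In this paper we show that the model need not be learned, whatever the payoff. We consider any episodic problem in which each observation is drawn from one of $N$ unknown distributions. Our algorithm, \emph{split-sample soft value iteration} (SSVI), has expected regret
\[
O\Big(\sqrt{NHK\,\ln A\,\ln(eH)}+NH\ln(2NK)\Big)
\]
against the best history-dependent policy. Since regret never exceeds $K$, this is $\wt O(\sqrt{NHK})$ for every $K$. The distributions can live on any measurable space, so they may be impossible to estimate in total variation from any number of samples.

For a tabular MDP, $N=SA$. The rate $\sqrt{SAHK}$ of the simpler variant of UCBVI therefore holds for every payoff, and with no $S^2A$ term. We prove that this rate cannot be improved when $H\le S$, and that the model-based rate $S\sqrt{AK}$ is optimal when $S\le H$. The upper bound has two ingredients.
\begin{itemize}
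\item We give the $c$-th use of a distribution within an episode its own samples. Along any fixed trajectory, the errors of backward induction then form a martingale in reverse time. This split costs a factor $\ln(eH)$ in the sample size, whereas a split by time step costs a factor $H$.
\item We replace the union bound over value functions by one change of measure over trajectories. Its price is cancelled exactly by the entropy penalty of the policy update. What remains is an error term under the policy that \emph{collected} the data, which we bound by exchangeability.
\end{itemize}
Several components are borrowed. The update is mirror descent with a conditional entropy \citep{dpp,neu}, analysed state by state as in \citet{evendar}. Unexplored transitions receive the maximal value, as in R-max \citep{brafman}. The change of measure is the one used in PAC-Bayesian martingale bounds \citep{seldin}. Sample queues appear in \citet{mandel}. Independence between time steps is exploited by \citet{settling}, and the law of total variance by \citet{azar17}.

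Our results have limitations. SSVI needs independent and identically distributed initial states, whereas UCBVI allows arbitrary ones. Our bounds are statistical, and we obtain a polynomial running time only in a special case. For payoffs with little memory, including additive rewards, smaller regret is possible, and we determine it only for large $K$.

\section{Problem formulation}

\textbf{Decision problems with unknown sources.} An episode starts with an observation $x_1\in\mathcal X$, drawn independently from a fixed unknown law. At step $h\in[H]=\{1,\dots,H\}$ the agent knows the history $\tau_h=(x_1,a_1,\dots,x_h)$ and chooses an action $a_h$. A known rule selects a \emph{source} $z_h=\zeta(\tau_h,a_h)\in[N]$, and $x_{h+1}$ is a fresh draw from the unknown law $P_{z_h}$. The payoff is $R(\tau)$, where $\tau=\tau_{H+1}$ is the trajectory.

\begin{assumption}\label{asm}
The space $\mathcal X$ is measurable and there are $A\ge2$ actions. The maps $\zeta$ and $R$ are measurable and known, and $R$ takes values in $[0,1]$. No trajectory uses the same source more than $M$ times.
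\end{assumption}

One can always take $M=H$. A \emph{homogeneous} tabular MDP has $|\mathcal X|=S$ and $z_h=(x_h,a_h)$, so that $N=SA$. An \emph{inhomogeneous} one has $z_h=(x_h,a_h,h)$, so that $N=SAH$ and $M=1$. In a tabular MDP, we say that $R$ has \emph{memory} $m$ if $R(\tau)=F_{H+1}(q_{H+1},x_{H+1})$ for a recursion $q_{h+1}=F_h(q_h,x_h,a_h)$ on at most $2^m$ values, with $q_1$ fixed. We write $m=\infty$ when there is no restriction.

A policy $\pi(a|\tau_h)$ may be randomized and may depend on the history. We write $\E_\pi$ for the expectation over one trajectory of $\pi$ under the true laws, and $V^\pi=\E_\pi R$. Backward induction gives a deterministic optimal policy $\pi^*$. If the learner follows $\pi^{(k)}$ in episode $k$, its regret against a fixed policy $\pi$ is
\[
\Reg(K,\pi)=\sum_{k=1}^K\big(V^\pi-V^{\pi^{(k)}}\big),\qquad \Reg(K)=\Reg(K,\pi^*).
\]
We set $T=KH$ and
\[
\KL(\pi\|\pi')=\E_\pi\sum_{h=1}^H\ln\frac{\pi(a_h|\tau_h)}{\pi'(a_h|\tau_h)}.
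\]
This is at most $H\ln A$ when $\pi'$ is uniform. The letter $C$ denotes universal constants, and $\wt O,\wt\Theta$ hide polylogarithmic factors in $N,A,H,K$. To compare with \citet{azar17}, whose returns lie in $[0,H]$, multiply our bounds by $H$.

\section{Split-sample soft value iteration}

SSVI (Algorithm~\ref{alg:main}) works in rounds of $2n$ episodes and keeps its policy fixed within a round. The first $n$ episodes are a \emph{survey}, which decides how many samples of each source will be used. The other $n$ episodes \emph{supply} the samples. This separation keeps the sample sizes independent of the sample values. Each sample enters only one update.

The \emph{slot} of $(\tau_h,a_h)$ is the pair $e_h=(z_h,c_h)$, where $c_h=|\{j\le h:z_j=z_h\}|$. The slots along a trajectory are distinct. Throughout, $\eta=1/6$ and $\Lambda=1+\ln M$.

\begin{algorithm}[ht]
\caption{\texttt{SSVI}}\label{alg:main}
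\begin{algorithmic}
\Require integers $n,B\ge1$, initial policy $\pi_1$, an empty queue for each source
\For{round $t=1,2,\dots$}
\State Play $\pi_t$ for $n$ survey episodes. Let $n_t(z)$ be their total number of draws from $z$.
\State Play $\pi_t$ for $n$ supply episodes. Append each draw to the queue of its source.
\For{each slot $(z,c)\in[N]\times[M]$}
\State Set $\nu_t(z,c)=\lfloor n_t(z)/(8c\Lambda)\rfloor$ if $\sum_{s\le t}n_s(z)\ge B$, and $\nu_t(z,c)=0$ otherwise.
\State Move the $2\nu_t(z,c)$ oldest samples from the queue of $z$ to this slot, for this round only.
\State If the queue is too short, declare a \emph{shortage} and keep $\pi_t$ forever.
\EndFor
\State $\pi_{t+1}=\texttt{Soft-update}(\pi_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{Soft-update}}\label{alg:update}
\begin{algorithmic}
\State $V_t(\tau_{H+1})=R(\tau_{H+1})$
\For{$h=H,\dots,1$ and every history $\tau_h$}
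\For{each action $a$, with $e$ the slot of $(\tau_h,a)$}
\If{$\nu_t(e)=0$}
\State $Q_t(\tau_h,a)=1$
\Else
\State Let $\mu_1,\mu_2$ be the averages of $V_t(\tau_h,a,\cdot)$ over the two halves of the samples in $e$.
\State $Q_t(\tau_h,a)=\frac12(\mu_1+\mu_2)+\frac12(\mu_1-\mu_2)^2$
\EndIf
\EndFor
\State $V_t(\tau_h)=\frac1\eta\ln\sum_a\pi_t(a|\tau_h)\,e^{\eta Q_t(\tau_h,a)}$
\State $\pi_{t+1}(a|\tau_h)=\pi_t(a|\tau_h)\,e^{\eta(Q_t(\tau_h,a)-V_t(\tau_h))}$ for all $a$
\EndFor
\end{algorithmic}
\end{algorithm}

The term $\frac12(\mu_1-\mu_2)^2$ is an exploration bonus whose mean is the variance of $\mu_1$. Since $Q_t$ lies between $\mu_1$ and $\mu_2$, all values stay in $[0,1]$. Algorithm~\ref{alg:update} defines the new policy at every history, including histories whose observations have never been seen. At any given history it can be evaluated by a finite recursion.

\section{Main results}

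Assumption~\ref{asm} is in force throughout. The first theorem is our main result.

\begin{theorem}[Regret bound for SSVI]\label{thm:main}
For every policy $\pi$ and every $\delta\in(0,1)$, with probability at least $1-\delta-Ne^{-B/(6M)}$,
\begin{equation}\label{eq:main}
\Reg(K,\pi)\le12n\Big(\KL(\pi\|\pi_1)+4\ln\frac3\delta\Big)+\frac{211\Lambda NK}{n}+11NB.
\end{equation}
In particular, let $D\ge1$, $n=\lceil\sqrt{\Lambda NK/D}\,\rceil$ and $B=\lceil6M\ln(2NK)\rceil$. If $\KL(\pi\|\pi_1)\le D$, then
\begin{equation}\label{eq:mean}
\E\,\Reg(K,\pi)\le C\Big(\sqrt{NDK\ln(eM)}+NM\ln(2NK)\Big).
\end{equation}
\end{theorem}

A uniform $\pi_1$ gives the bound in the introduction. If instead $\pi_1$ is the uniform mixture of a finite class $\Pi$ of policies, then $\KL(\pi\|\pi_1)\le\ln|\Pi|$ for all $\pi\in\Pi$. The leading term then has the form of the EXP4 bound \citep{auer}, with sources in place of arms.

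The theorem also applies to problems that are not tabular. Suppose that an agent adaptively probes some of $N$ independent items and receives a payoff depending on what it probed and saw. Idle steps can be given dummy sources, so $M=1$, and the regret is $O(N\sqrt{K\ln(N+1)})$. No monotonicity and no bound on the supports is required.

When the number of states or the memory is small, it is better to use confidence sets. The next bound adapts the arguments of \citet{azar17} and \citet{zhangji}, and we include it to complete the picture.

\begin{theorem}[Few states or little memory]\label{thm:small}
Consider tabular MDPs and a payoff with memory $m\le\infty$. Let $\delta\in(0,1)$ and $L=\ln(8NT^2/\delta)$. There is an algorithm for which, with probability at least $1-\delta$,
\[
\Reg(K)\le C\Big(\sqrt{NKL\min\{SL,\,m+L\}}+NSL^2\Big).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
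Let $S\ge16$, $H\ge16\log_2(SA)$ and $2\log_2(SAH)\le m\le\infty$. In both the homogeneous and the inhomogeneous setting there is a payoff with memory $m$ such that, for every $K$ and every algorithm, some tabular MDP with a fixed initial state gives
\[
\E\,\Reg(K)\ge\frac1C\min\Big\{K,\sqrt{NK\min\{S,\,H\ln A,\,m\}}\Big\}.
\]
\end{theorem}

Define the minimax regret as the best expected regret that can be guaranteed over all tabular MDPs, for the worst known payoff.

\begin{corollary}[Minimax regret]\label{cor}
Let $S\ge16$ and $H\ge16\log_2(SA)$.
\begin{enumerate}
\item[(a)] For homogeneous MDPs and every $K\ge1$, the minimax regret is
\[
\wt\Theta\Big(\min\Big\{K,\sqrt{SA\min\{S,H\}K}\Big\}\Big).
\]
\item[(b)] For inhomogeneous MDPs with $H\ln A\le S$ and every $K\ge1$, it is within universal constant factors of $\min\{K,H\sqrt{SAK\ln A}\}$.
\item[(c)] For homogeneous MDPs, payoffs with memory $m\ge2\log_2(SAH)$ and $K\ge S^3A$, it is
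\[
\wt\Theta\Big(\sqrt{SA\min\{S,H,m\}K}\Big).
\]
\end{enumerate}
\end{corollary}

Part (c) says how many numbers must in effect be learned about each transition distribution. Up to logarithms, it is the smallest of three quantities: the dimension of the distribution, the number of decisions in an episode, and the number of bits that the payoff remembers. Logarithmic memory gives the rate $\sqrt{SAK}$ of UCBVI.

\subsection*{Computational efficiency}

For payoffs given by Boolean formulas, planning is PSPACE-hard even when the model is known \citep{papadimitriou}. SSVI is efficient for inhomogeneous MDPs whose payoff has little memory. With a uniform $\pi_1$, all its quantities are then functions of $(q_h,x_h,h)$, and a round costs $O(2^m(SAH+nH))$ arithmetic operations. In the homogeneous case the slots depend on visit counts, and a direct implementation takes exponential time.

\subsection*{Unknown payoffs}

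Suppose that $R$ is unknown and that each episode ends with a random signal whose law depends only on its trajectory. Number the survey trajectories $\tau^1,\tau^2,\dots$ across rounds. Suppose that some estimator maps the first $i-1$ of them and their signals to a function $\bar R_i$, with $1\ge\bar R_1\ge\bar R_2\ge\dots\ge0$. In round $t$, use $\bar R_{tn+1}$ in place of $R$.

\begin{proposition}\label{prop}
With probability at least $1-\delta-Ne^{-B/(6M)}$, either $\bar R_i\ge R$ fails for some $i$, or \eqref{eq:main} holds with $6W$ added to its right side, where $W=\sum_i(\bar R_i-R)(\tau^i)$.
\end{proposition}

The costs of learning the payoff and the dynamics therefore add. For example, let $R$ be linear in $d$ bounded trajectory features, with a bounded parameter and one noisy score per episode. The running minima of the confidence bounds of \citet{abbasi} have $W=\wt O(d\sqrt K)$, so the regret in a homogeneous MDP is $\wt O(\sqrt{SAHK}+d\sqrt K)$.

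\section{Proof sketch}

This section outlines the arguments. Complete proofs are in the appendix.

\subsection{Sketch of the proof of Theorem 1}

Let $v_t$ be the mean of $V_t(x_1)$ over the initial observation. Let $\xi_h$ be the difference between $Q_t(\tau_h,a_h)$ and the true mean of $V_t(\tau_h,a_h,\cdot)$. We split the regret into $\sum_t(V^\pi-v_t)$ and $\sum_t(v_t-V^{\pi_{t+1}})$.

\paragraph{Step 1: a fixed trajectory.} No continuation of $(\tau_h,a_h)$ uses the slots $e_1,\dots,e_h$ again. If we reveal the samples in the order $e_H,\dots,e_1$, each backup averages a known function over fresh samples. This bounds the exponential moments of $\sum_h\xi_h$.

\paragraph{Step 2: the comparator.} The advantages $Q_t-V_t$ sum over rounds to a log-ratio of policies. Since $\pi$ does not depend on the data, Step 1 applies to its trajectories. This gives $\sum_t(V^\pi-v_t)\lesssim\KL(\pi\|\pi_1)+\ln(1/\delta)$. The estimates are thus optimistic on average over rounds, although a single $v_t$ need not be.

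\paragraph{Step 3: the learner.} The policy $\pi_{t+1}$ does depend on the data, and it favours trajectories with positive errors. However,
\[
v_t-V^{\pi_{t+1}}=\E_{\pi_{t+1}}\sum_h\xi_h-\frac1\eta\KL(\pi_{t+1}\|\pi_t)\le\frac1\eta\ln\E_{\pi_t}\exp\Big(\eta\sum_h\xi_h\Big).
\]
The policy $\pi_t$ was fixed before the samples of round $t$ were read, so Step 1 applies again. It produces a sum of $H$ variances, each divided by a sample size. A weighted law of total variance, inserted before the change of measure, reduces this sum to the reciprocal of the smallest sample size on the trajectory.

\paragraph{Step 4: sample sizes.} A new trajectory of $\pi_t$ is exchangeable with the $n$ survey trajectories. Hence that reciprocal has mean $O(\Lambda N/n)$. The regret is of order $nD+\Lambda NK/n$, and we balance the two terms.

\subsection{Sketch of the proofs of Theorems 2 and 3}

For Theorem~\ref{thm:small}, a payoff with memory $m$ gives rise to at most $H2^m$ optimal next-state value functions. We take a union bound over them and control the remaining error in Hellinger distance.

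For Theorem~\ref{thm:lower}, the trajectory is used as a notepad. Coin flips name a source. The agent then writes, with its actions, a guess of which outcomes of that source are slightly favoured. Finally it draws once from the source and is paid according to its guess. With $b$ bits per guess, this embeds about $Nb$ separate testing problems.

\section{Conclusion}

Learning to act is statistically easier than learning a model, and this does not depend on the rewards being Markov. For any payoff, the regret is controlled by the number of unknown distributions and the entropy of the agent's own decisions. In tabular MDPs this yields the minimax rate at every sample size.

We have not settled whether Corollary~\ref{cor}(c) holds for all $K$, or whether the factor $\ln(eM)$ in Theorem~\ref{thm:main} is needed. It would also be useful to extend Theorem~\ref{thm:main} to arbitrary initial states in tabular MDPs.

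\appendix

\section{Table of Notation}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Explanation\\
\hline
$N,\ M,\ \Lambda$ & Number of sources, maximal uses of a source per episode, $1+\ln M$\\
$n,\ J$ & Survey length, number $\lfloor K/(2n)\rfloor$ of complete rounds\\
$n_t(z),\ \bar n_t(z)$ & Survey draws from $z$ in round $t$, and in rounds $1,\dots,t$\\
$e_h,\ \nu_t(e)$ & Slot of step $h$, half the number of samples in slot $e$\\
$v_t$ & Mean of $V_t(x_1)$ over the initial observation\\
$\xi_h,\ \sigma_h^2$ & Error of a backup, variance of the next value\\
$\theta$ & First step whose slot has $\nu_t(e_h)<8$\\
$\kappa,\ \kappa_h$ & Scaled reciprocals of the smallest sample size on a trajectory\\
$\F_t,\ \F_t'$ & Information after round $t$, and after its survey\\
\hline
\end{tabular}
\end{center}

\section{Notation}

We prove Theorem~\ref{thm:main} and Proposition~\ref{prop} together. For the theorem, take $\bar R_i=R$, so that $W=0$. For the proposition, replace $\bar R_i$ by $\max\{\bar R_i,R\}$, which changes nothing on the event that all the bounds are valid. We may thus assume $\bar R_i\ge R$.

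\subsection{The idealized run}

For each source $z$, draw in advance an infinite i.i.d.\ stack with law $P_z$. The supply episodes take their draws from these stacks in order. All other randomness is independent of the stacks. This does not change the law of the interaction.

In the \emph{idealized run}, the slots are filled directly with the next stack entries not yet assigned to a slot, whether or not the supply episodes have reached them. It has no shortages. The actual run coincides with it unless a shortage occurs. Lemma~\ref{lem:short} concerns the actual run, and Lemmas~\ref{lem:path}--\ref{lem:cover} concern the idealized run.

Let $\F_t$ be generated by the surveys, with their signals, and by the slot contents of rounds $1,\dots,t$ in the idealized run. Let $\F'_t$ be generated by $\F_{t-1}$ and the survey of round $t$. The supply trajectories are not included. Then:
\begin{itemize}
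\item $\pi_t$ is $\F_{t-1}$-measurable, and given $\F_{t-1}$ the survey consists of $n$ independent trajectories of $\pi_t$;
\item $\nu_t$ and $\bar R_{tn+1}$ are $\F_t'$-measurable, and given $\F'_t$ the samples in the slots of round $t$ are independent, each with the law of its source.
\end{itemize}
The symbol $\E_\pi$ always averages over one new trajectory, with the data held fixed.

\subsection{Quantities along a trajectory}

Fix a round $t$ and a trajectory $\tau$. Write $V_h=V_t(\tau_h)$, $Q_h=Q_t(\tau_h,a_h)$ and $\nu_h=\nu_t(e_h)$, and put $Q_{H+1}=V_{H+1}=\bar R_{tn+1}(\tau)$. For $h\le H$ let
\[
f_h=V_t(\tau_h,a_h,\cdot),\qquad p_h=P_{z_h}f_h,\qquad \sigma_h^2=P_{z_h}f_h^2-p_h^2,\qquad \xi_h=Q_h-p_h.
\]
Let $\theta$ be the first $h$ with $\nu_h<8$, and $\theta=H+1$ if there is none. For $h<\theta$ define
\[
\kappa_h=\max_{j\le h}\frac8{\nu_j}\in(0,1],\qquad Y_h=\xi_h+\kappa_h\big(Q_h^2-P_{z_h}f_h^2\big),
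\]
and put $\kappa_0=0$. Finally, with $8/0=\infty$, let
\[
\kappa=\max_{h\le H}\min\Big\{1,\frac8{\nu_h}\Big\},\qquad G=2\kappa+\I\{\theta=H+1\}\,(\bar R_{tn+1}-R)(\tau)\in[0,3].
\]
If $\theta\le H$ then $\kappa=1$ and $G=2$. As functions of $\tau$, the quantities $\theta,\kappa_h,\kappa,G$ are $\F_t'$-measurable.

\subsection{High probability events}

We use two elementary facts. Let $U_1,\dots,U_J$ be adapted to a filtration $(\F_t)$, and let $l>0$.
\begin{itemize}
\item[(F1)] If $\E[e^{U_t}|\F_{t-1}]\le1$ for all $t$, then $\sum_tU_t\le l$ with probability at least $1-e^{-l}$.
\item[(F2)] If $U_t\in[0,1]$ for all $t$, then $\sum_t\E[U_t|\F_{t-1}]\le2\sum_tU_t+2l$ with probability at least $1-e^{-l}$.
\end{itemize}
The first is Markov's inequality. The second follows from the first, because $e^{-u}\le1-u/2$ on $[0,1]$.

\section{Proof of the Regret Bounds}

We first show that the queues rarely run out.

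\begin{lemma}\label{lem:short}
A shortage occurs with probability at most $Ne^{-B/(6M)}$.
\end{lemma}

\begin{proof}
Fix $z$, and let $\bar s_t(z)$ count its supply draws in rounds $1,\dots,t$. Round $t$ requests at most
\[
\frac{n_t(z)}{4\Lambda}\sum_{c\le M}\frac1c\le\frac{n_t(z)}4
\]
samples of $z$, and it requests none unless $\bar n_t(z)\ge B$. A shortage at $z$ in round $t$ therefore implies $\bar s_t(z)<\bar n_t(z)/4$, and hence $\bar n_t(z)-2\bar s_t(z)>B/2$.

Given the actual past, the $2n$ episodes of a round are i.i.d. Pair each survey episode with a supply episode, and let $u,u'\in[0,1]$ be their numbers of draws from $z$ divided by $M$. By convexity,
\[
\E e^{(u-2u')/3}\le\exp\big((e^{1/3}+e^{-2/3}-2)\,\E u\big)\le1.
\]
Thus $\exp((\bar n_t(z)-2\bar s_t(z))/(3M))$ is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $e^{B/(6M)}$ is at most $e^{-B/(6M)}$. Sum over $z$.
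\end{proof}

The next lemma is the only place where we use the concentration of the backups.

\begin{lemma}\label{lem:path}
For every round $t$ and every fixed trajectory,
\[
\E\Big[\exp\Big(-\eta\sum_{h\le H}\xi_h\Big)\,\Big|\,\F'_t\Big]\le1,\qquad
\E\Big[\exp\Big(\eta\sum_{h<\theta}Y_h\Big)\,\Big|\,\F'_t\Big]\le1.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_h$ be generated by $\F'_t$ and the round-$t$ samples in all slots other than $e_1,\dots,e_h$. Then $\mathcal G_H\subset\dots\subset\mathcal G_0$. No continuation of $(\tau_h,a_h)$ uses any of $e_1,\dots,e_h$ again, so the whole function $f_h$ is $\mathcal G_h$-measurable. Consequently $\xi_h$ and $Y_h$ are $\mathcal G_{h-1}$-measurable. By the tower property, it suffices to prove
\[
\E[e^{-\eta\xi_h}|\mathcal G_h]\le1\quad(h\le H),\qquad \E[e^{\eta Y_h}|\mathcal G_h]\le1\quad(h<\theta).
\]
All expectations in the rest of the proof are conditional on $\mathcal G_h$.

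If $\nu_h=0$, then $\xi_h=1-p_h\ge0$ and $h\ge\theta$, so there is nothing to prove. Otherwise $\mu_1$ and $\mu_2$ are independent, with mean $p_h$ and variance $s=\sigma_h^2/\nu_h$. Since $Q_h$ lies between them,
\[
\E\xi_h=\tfrac12\E(\mu_1-\mu_2)^2=s,\qquad \E\xi_h^2\le\E(\mu_1-p_h)^2+\E(\mu_2-p_h)^2=2s.
\]
The inequality $e^x\le1+x+x^2$, valid for $x\le1$, gives $\E e^{-\eta\xi_h}\le1-\eta s+2\eta^2s\le1$.

For $h<\theta$, write $Y_h=X-\kappa_h\sigma_h^2$, where
\[
X=\xi_h\big(1+\kappa_h(Q_h+p_h)\big)=(1+2\kappa_hp_h)\,\xi_h+\kappa_h\xi_h^2.
\]
The first form gives $|X|\le3|\xi_h|\le3$ and $\E X^2\le18s$. The second gives $\E X\le5s$. Hence
\[
\E e^{\eta X}\le\exp(5\eta s+18\eta^2s)=\exp(8\eta s)\le\exp(\eta\kappa_h\sigma_h^2),
\]
because $\eta=1/6$ and $\kappa_h\ge8/\nu_h$.
\end{proof}

We now compare the estimated values with the value of the comparator.

\begin{lemma}\label{lem:comp}
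For every fixed policy $\pi$ and $l>0$, with probability at least $1-e^{-l}$,
\[
\sum_{t=1}^J(V^\pi-v_t)\le6\,\KL(\pi\|\pi_1)+6l.
\]
\end{lemma}

\begin{proof}
We may assume $\KL(\pi\|\pi_1)<\infty$. In round $t$, telescoping along a trajectory of $\pi$ gives
\[
V^\pi-v_t\le\E_\pi(V_{H+1}-V_1)=\E_\pi\sum_{h\le H}(p_h-V_h)=\E_\pi\sum_{h\le H}(Q_h-V_h)-\E_\pi\sum_{h\le H}\xi_h.
\]
By the update rule, the first term on the right equals $(\KL(\pi\|\pi_t)-\KL(\pi\|\pi_{t+1}))/\eta$. Its sum over $t$ is at most $\KL(\pi\|\pi_1)/\eta$.

For the second term, put $U_t=-\eta\,\E_\pi\sum_h\xi_h$. Jensen's inequality, Fubini's theorem and Lemma~\ref{lem:path} give $\E[e^{U_t}|\F'_t]\le1$. Apply (F1).
\end{proof}

The key lemma compares the estimated value with that of the updated policy.

\begin{lemma}\label{lem:learner}
In every round,
\[
\E\big[\exp\big(\eta(v_t-V^{\pi_{t+1}})\big)\,\big|\,\F'_t\big]\le1+1.3\,\eta\,\E_{\pi_t}G.
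\]
\end{lemma}

\begin{proof}
Fix the data and write $\E'=\E_{\pi_{t+1}}$. Note that the event $\{h<\theta\}$ and the weight $\kappa_h$ are determined by $(\tau_h,a_h)$. Define the stopped log-likelihood ratio
\[
\ell=\sum_{h\le\min\{\theta,H\}}\ln\frac{\pi_{t+1}(a_h|\tau_h)}{\pi_t(a_h|\tau_h)}=\eta\sum_{h\le\min\{\theta,H\}}(Q_h-V_h).
\]
Along every trajectory,
\[
V_1=Q_\theta+\sum_{h<\theta}(Q_h-V_{h+1})-\frac\ell\eta.
\]
Moreover $Q_\theta\le R+G-\kappa$. Indeed, $G-\kappa=1$ if $\theta\le H$, and $Q_\theta=\bar R_{tn+1}$ otherwise. Taking expectations,
\begin{equation}\label{eq:linear}
v_t-V^{\pi_{t+1}}\le\E'\Big[\sum_{h<\theta}\xi_h+G-\kappa-\frac\ell\eta\Big].
\end{equation}

We next prove a weighted law of total variance. For $h\le H$, the quantity $\eta\,\E'[Q_h-V_h|\tau_h]$ is a Kullback--Leibler divergence, so it is nonnegative. Since $V_h\ge0$, it follows that $V_h^2\le\E'[Q_h^2|\tau_h]$. This also holds for $h=H+1$. Therefore
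\begin{align}
\E'\sum_{h<\theta}\kappa_h\big(Q_h^2-P_{z_h}f_h^2\big)
&=\E'\sum_{h<\theta}\kappa_h\big(Q_h^2-V_{h+1}^2\big)
\ \ge\ \E'\sum_{h<\theta}\kappa_h\big(Q_h^2-Q_{h+1}^2\big)\notag\\
&=\E'\sum_{h<\theta}(\kappa_h-\kappa_{h-1})\big(Q_h^2-Q_\theta^2\big)\ \ge\ -\E'\kappa.\label{eq:ltv}
\end{align}
The last step uses that $\kappa_h$ is nondecreasing and at most $\kappa$. Combining \eqref{eq:linear} and \eqref{eq:ltv},
\[
\eta(v_t-V^{\pi_{t+1}})\le\E'[\Phi-\ell],\qquad\text{where }\Phi=\eta\sum_{h<\theta}Y_h+\eta G.
\]

Stop the trajectory just after the action $a_\theta$, or at its end if $\theta=H+1$. Then $\Phi$ is a function of the stopped trajectory. The two policies have the same support, and $e^{-\ell}$ is the density of the stopped trajectory under $\pi_t$ with respect to its law under $\pi_{t+1}$. By Jensen's inequality,
\[
\exp\big(\eta(v_t-V^{\pi_{t+1}})\big)\le\E'e^{\Phi-\ell}=\E_{\pi_t}e^{\Phi}.
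\]
Both $\pi_t$ and $G$ are $\F'_t$-measurable. By Fubini's theorem and Lemma~\ref{lem:path}, the conditional expectation of the right side is at most $\E_{\pi_t}e^{\eta G}$. Finally, $\eta G\in[0,1/2]$, and $e^x\le1+1.3x$ on this interval.
\end{proof}

It remains to bound $G$. Let $I_i(\tau)$ be the indicator that $\tau$ uses a source drawn fewer than $B$ times in the first $i-1$ survey episodes. Define
\[
\omega_i=2I_i+\bar R_i-R\in[0,3],\qquad \bar\omega_t=\frac1n\sum_{i=(t-1)n+1}^{tn}\omega_i(\tau^i).
\]
The functions $\omega_i$ are nonincreasing in $i$. Each source can cause $I_i(\tau^i)=1$ for at most $B$ indices $i$, so
\begin{equation}\label{eq:omega}
n\sum_{t=1}^J\bar\omega_t\le2NB+W.
\end{equation}

\begin{lemma}\label{lem:cover}
In every round, $\E[\E_{\pi_t}G\,|\,\F_{t-1}]\le162\Lambda N/n+\E[\bar\omega_t|\F_{t-1}]$.
\end{lemma}

\begin{proof}
Let $\tau$ be a new trajectory of $\pi_t$, and let $c(z)$ be its number of draws from $z$. Consider a slot $(z,c)$ of $\tau$ with $\bar n_t(z)\ge B$, and write $\nu=\nu_t(z,c)$. Then $9c\Lambda(\nu+1)\ge n_t(z)+c$, and $c\le c(z)$. Hence
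\[
\min\Big\{1,\frac8\nu\Big\}\le\frac9{\nu+1}\le\frac{81\Lambda c}{n_t(z)+c}\le\frac{81\Lambda\,c(z)}{n_t(z)+c(z)}.
\]
If $\tau$ has a slot with $\bar n_t(z)<B$, then $I_{tn+1}(\tau)=1$. With the convention $0/0=0$, we conclude that
\[
G\le162\Lambda\sum_z\frac{c(z)}{n_t(z)+c(z)}+\omega_{tn+1}(\tau).
\]
Given $\F_{t-1}$, the trajectory $\tau$ and the $n$ survey trajectories are i.i.d. By symmetry, each fraction has conditional mean at most $1/(n+1)$.

For each survey index $i$ of round $t$ we have $\omega_{tn+1}(\tau)\le\omega_i(\tau)$. Since $\omega_i$ depends only on earlier survey episodes, $\omega_i(\tau)$ and $\omega_i(\tau^i)$ have the same conditional mean. Averaging over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem 1 and Proposition 1}

Let $l=\ln(3/\delta)>1$. By Lemmas~\ref{lem:learner} and~\ref{lem:cover} and (F1), with probability at least $1-\delta/3$,
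\[
\sum_{t=1}^J(v_t-V^{\pi_{t+1}})\le\frac{211\Lambda NJ}n+1.3\sum_{t=1}^J\E[\bar\omega_t|\F_{t-1}]+6l.
\]
Apply (F2) to $\bar\omega_t/3$ and use \eqref{eq:omega}. With probability at least $1-\delta/3$, the sum on the right is at most $2(2NB+W)/n+6l$. Adding Lemma~\ref{lem:comp}, we obtain with probability at least $1-\delta$
\[
\sum_{t=1}^J(V^\pi-V^{\pi_{t+1}})\le6\,\KL(\pi\|\pi_1)+20l+\frac{211\Lambda NJ+2.6(2NB+W)}n.
\]
Each of $\pi_1,\dots,\pi_J$ is played $2n$ times, and $\pi_{J+1}$ is played fewer than $2n$ times. The regret is therefore at most $2n$ times the left side, plus $4n$. Since $J\le K/(2n)$, the idealized run satisfies
\[
\Reg(K,\pi)\le12n\big(\KL(\pi\|\pi_1)+4l\big)+\frac{211\Lambda NK}n+11NB+6W.
\]
Lemma~\ref{lem:short} transfers this to the actual run. This proves \eqref{eq:main} and the proposition.

For \eqref{eq:mean}, integrate the tail bound of the idealized run over $\delta$. Its expected regret is at most $C(nD+\Lambda NK/n+NB)$. A shortage has probability at most $1/(2K)$ and changes the regret by at most $K$. If $D\le K$, the stated values of $n$ and $B$ give \eqref{eq:mean}. If $D>K$, the bound is trivial. \qed

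\subsection{Proof of Theorem 2}

\paragraph{The algorithm.} Before episode $k$, let $N_k(z)$ be the number of draws from $z$ and let $\wh P_z$ be their empirical law. Put
\[
\alpha_z=\frac{m+L}{N_k(z)},\qquad \beta_z=\frac{SL}{N_k(z)},
\]
with $\beta_z=\infty$ if $N_k(z)=0$. Under any model $P'$, the optimal value at step $h+1$ is a function of $(q_{h+1},x_{h+1})$. Fixing $h$ and $q_{h+1}$ gives a set $\mathcal V(P')$ of at most $H2^m$ functions of the next state. Write $\sd_P(f)$ for the standard deviation of $f$ under $P$. Call $P'$ \emph{plausible} if, whenever $N_k(z)\ge1$,
\begin{align}
\big\|\sqrt{P'_z}-\sqrt{\wh P_z}\big\|_2^2&\le\beta_z,\label{eq:c1}\\
|(P'_z-\wh P_z)f|&\le\sqrt{2\alpha_z}\,\sd_{P'_z}(f)+\alpha_z\quad\text{for all }f\in\mathcal V(P').\label{eq:c2}
\end{align}
If $m=\infty$, omit \eqref{eq:c2}. After seeing $x_1$, the learner picks the plausible model $\wt P$ with the largest optimal value at $x_1$ and follows its deterministic optimal policy. If no model is plausible, it acts arbitrarily.

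Fix $z$ and a sample size $j\le T$, and take $P'=P$. The left side of \eqref{eq:c1} is at most the Kullback--Leibler divergence of $\wh P_z$ from $P_z$. By the method of types, \eqref{eq:c1} fails with probability at most $(j+1)^Se^{-SL}\le2Te^{-L}$. By Bernstein's inequality, \eqref{eq:c2} fails with probability at most $2H2^me^{-m-L}\le2Te^{-L}$. So with probability at least $1-\delta/2$, the true model is plausible in every episode. We work on this event.

\paragraph{One step.} Suppose that $u=\sqrt{P'}-\sqrt P$ has $\|u\|_2\le\gamma$, and that $|f|\le1$. Writing $P'-P=2u\sqrt P+u^2$ and centering $f$ at $Pf$ gives
\begin{equation}\label{eq:hell}
|(P'-P)f|\le2\gamma\,\sd_P(f)+2\gamma^2,\qquad \sd_{P'}(f)\le\sd_P(f)+2\gamma.
\end{equation}
Let $\wt V$ and $V^*$ be the optimal values of $\wt P$ and $P$, and let $\Delta=\wt V-V^*$. At step $h$, view them as functions of the next state, drop the index $z_h$, and put $d_h=(\wt P-P)\wt V$. With $r=\min\{1,(m+L)/(SL)\}$, we claim that if $N_k(z_h)\ge1$ then
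\begin{equation}\label{eq:step}
|d_h|\le C\big(\sqrt{r\beta}\,\sd_P(V^*)+\sqrt\beta\,\sd_P(\Delta)+\beta\big).
\end{equation}
If $r=1$, this is \eqref{eq:hell} with $\gamma=2\sqrt\beta$. Otherwise $\alpha=r\beta$, and we write
\[
d_h=(\wt P-\wh P)\wt V+(\wh P-P)V^*+(\wh P-P)\Delta.
\]
Bound the first two terms by \eqref{eq:c2} and the third by \eqref{eq:hell}. Then use $\sd_{\wt P}(\wt V)\le\sd_P(V^*)+\sd_P(\Delta)+4\sqrt\beta$. This proves \eqref{eq:step}.

\paragraph{One episode.} Condition on the past and on $x_1$, and let $\rho\le1$ be the regret from $x_1$. Let $\vartheta$ be the first $h$ with $\sum_{j\le h}\beta_{z_j}>1$, or $H+1$ if there is none. Put
\[
b=\E\min\Big\{1,\sum_{h\le H}\beta_{z_h}\Big\},\qquad E=\E\sum_{h<\vartheta}|d_h|.
\]
Both $\Pr(\vartheta\le H)$ and $\E\sum_{h<\vartheta}\beta_{z_h}$ are at most $b$. Optimism and telescoping give $\rho\le E+b$.

For a function $f$ of histories with $|f|\le1$, telescoping $f^2$ gives
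\[
\Sigma(f):=\E\sum_{h<\vartheta}\sd^2_{P_{z_h}}\big(f(\tau_h,a_h,\cdot)\big)\le\E f(\tau_\vartheta)^2+2\,\E\sum_{h<\vartheta}\big|f(\tau_h)-P_{z_h}f(\tau_h,a_h,\cdot)\big|.
\]
For $f=V^*$, the differences on the right are the action gaps $g_h\ge0$, which satisfy $\E\sum_{h\le H}g_h=\rho$. For $f=\Delta$ they are $d_h-g_h$, and $\Delta(\tau_{H+1})=0$. Hence $\Sigma(V^*)\le3$ and $\Sigma(\Delta)\le b+2E+2\rho\le3b+4E$. By \eqref{eq:step} and the Cauchy--Schwarz inequality,
\[
E\le C\big(\sqrt{rb}+\sqrt{b(b+E)}+b\big).
\]
Solving for $E$ gives $\rho\le C(\sqrt{rb}+b)$. By concavity, this remains true after averaging $\rho$ and $b$ over $x_1$. Call the averaged value $b_k$ in episode $k$.

\paragraph{Summing over episodes.} If episode $k$ draws $c\ge1$ times from $z$, then $\min\{1,c\beta_z\}\le2SL\,c/(N_k(z)+c)$. For each $z$, the fractions $c/(N_k(z)+c)$ sum over episodes to at most $1+\ln T$. By (F2), $\sum_kb_k\le CNSL^2$ with probability at least $1-\delta/2$. The regret is then at most $C(\sqrt{rKNSL^2}+NSL^2)$, as claimed. \qed

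\subsection{Proof of Theorem 3}

Let $S'$ and $A'$ be the largest powers of two not exceeding $S/4$ and $A$. In the homogeneous case let $H'=1$. In the inhomogeneous case let $H'$ be the largest power of two not exceeding $H/8$. Put
\[
N'=S'A'H'\ge\frac N{256},\qquad q=\log_2N',\qquad b=\Big\lfloor\min\Big\{\frac S8,\frac{H\log_2A'}8,\frac m2\Big\}\Big\rfloor,\qquad p=\Big\lceil\frac b{\log_2A'}\Big\rceil.
\]
Then $b\ge\min\{S,H\ln A,m\}/C$.

\paragraph{The MDP.} There is a start state, two coin states, a complete binary tree with $S'$ leaves, and $2b$ absorbing outcomes $(j,s)\in[b]\times\{\pm1\}$. This makes $2+2S'+2b\le S$ states, and any others are unreachable.

From the start state, every action leads to a uniformly random coin state. From a coin state, action $1$ returns to the start and the other actions lead to the root of the tree. We call these two steps a \emph{loop}. At an internal node, action $1$ moves to the left child and the other actions move to the right child.

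A \emph{test} is a triple $z=(u,a,i)$, where $u$ is a leaf, $a\le A'$ and $0\le i<H'$. Performing it means taking action $a$ at $u$ after exactly $q+p+i$ loops. This happens at step
\[
2(q+p+i)+\log_2S'+1\le3\log_2(SA)+4(H'-1)+2p\le\frac{3H}{16}+\Big(\frac H2-4\Big)+\Big(\frac H4+2\Big)\le H.
\]
Distinct tests use distinct sources. Given signs $\sigma\in\{\pm1\}^{N'\times b}$ and $\epsilon\le1/2$, the source of test $z$ produces the outcome $(j,s)$ with probability $(1+s\epsilon\sigma_{z,j})/(2b)$. All other transitions from leaves are uniform on the outcomes. Each episode contains at most one draw whose law depends on $\sigma$.

\paragraph{The payoff.} The first $q$ coins name a uniformly random test $Z$. In each of the next $p$ loops, the action at the start state is read modulo $A'$ as $\log_2A'$ bits. The first $b$ of these bits form a guess $g\in\{\pm1\}^b$. The payoff is $1$ if the episode performs test $Z$ and ends in $(j,g_j)$ for some $j$, and it is $0$ otherwise. To compute it, it suffices to store $Z$, $g$ and one flag. This takes $q+b+1\le m$ bits.

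\paragraph{The regret.} Guessing $g=\sigma_Z$ and performing test $Z$ has value $(1+\epsilon)/2$. Draw the coins in advance and complete any unfinished guess with $+1$'s, so that $Z$ and $g$ are always defined. The expected regret of an episode is at least
\[
\frac\epsilon b\sum_{j=1}^b\Pr(g_j\ne\sigma_{Z,j}).
\]
Indeed, an episode that performs test $Z$ loses $\epsilon/b$ per wrong bit, and any other episode loses $(1+\epsilon)/2\ge\epsilon$.

Let $\mathbb P_\sigma$ be the law of the whole interaction, and let $\sigma^{z,j}$ be $\sigma$ with entry $(z,j)$ flipped. If $n(z)$ counts the draws from the source of $z$, the chain rule gives
\[
\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^{z,j}})=\E_\sigma n(z)\cdot\frac\epsilon b\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{4\epsilon^2}b\,\E_\sigma n(z).
\]
Since $\sum_zn(z)\le K$, the inequalities of Pinsker and Jensen bound the total variation distance between these laws, averaged over uniform $(\sigma,z,j)$, by $\sqrt{2\epsilon^2K/(bN')}$. Choose $\epsilon=\min\{1/2,\sqrt{bN'/(8K)}\}$, so that this is at most $1/2$.

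In each episode, $Z$ is independent of the past. The guess depends only on the past and on randomness whose law does not involve $\sigma$. Given $Z=z$, the probabilities of a wrong $j$-th bit under $\sigma$ and $\sigma^{z,j}$ therefore sum to at least one minus the total variation distance. The average error probability is thus at least $1/4$, and some $\sigma$ gives expected regret at least $K\epsilon/4$. \qed

\subsection{Proof of Corollary 1}

All the lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, use \eqref{eq:mean} with a uniform $\pi_1$ and $D=H\ln A$, and use Theorem~\ref{thm:small} with $\delta=1/(2K)$.

For (a), these give $\wt O(\sqrt{SAHK}+SAH)$ and $\wt O(\sqrt{S^2AK}+S^2A)$. The regret is at most $K$, and $\min\{K,X\}\le\sqrt{KX}$ for every $X\ge0$. This absorbs both additive terms.

For (b), we have $M=1$ and $N=SAH$. The bound is trivial if $K\le ND$. Otherwise, the condition on $H$ gives $\ln(2N^2D)\le CD$, so
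\[
N\ln(2NK)=N\ln(2N^2D)+N\ln\frac K{ND}\le CND+N\sqrt{\frac K{ND}}\le C\sqrt{NDK}.
\]

For (c), Theorem~\ref{thm:small} gives $\wt O(\sqrt{SA\min\{S,m\}K}+S^2A)$, and $S^2A\le\sqrt{SAK}$ when $K\ge S^3A$. Combine this with (a). \qed

\end{document}
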